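\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Which couplings can break the symmetry of two populations of quadratic integrate-and-fire neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the macroscopic equations of Ratas and Pyragas for two identical, infinite populations of quadratic integrate-and-fire neurons with synaptic pulses of finite width. The coupling strengths $J_{in}$ within and $J_{ex}\neq0$ between the populations are fixed, while the center and the width of the Lorentzian distribution of excitabilities may be chosen freely. We prove two sharp criteria. For any given positive synaptic threshold, the symmetric states can be made to attract only a set of measure zero if and only if $J_{ex}\ne J_{in}$ and $J_{in}+|J_{ex}|>0$. If the threshold may be chosen as well, a stable non-symmetric state can be produced if and only if $J_{ex}\neq J_{in}$, and the overlap of the two firing rates can then be made arbitrarily small. In particular, at suitable weak heterogeneity, stable antiphase oscillations occur even when self-inhibition exceeds the cross-coupling by an arbitrary factor, although the fixed point is then unique and always stable. If the cross-coupling is inhibitory too, this remains true for instantaneous pulses.
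\end{abstract}

\maketitle

\section{\label{sec1}Introduction}

Identical groups of oscillators, coupled symmetrically, need not behave identically. The best known example is the chimera state~\cite{kb}. Its simplest setting consists of two populations, with one coupling strength inside each population and another between them~\cite{abrams}. A basic question about this setting is how the two strengths must be related for the symmetry to break.

For quadratic integrate-and-fire (QIF) neurons the question can be posed for a few differential equations, thanks to the Lorentzian ansatz of Montbri\'o, Paz\'o and Roxin~\cite{mpr}. Ratas and Pyragas extended the ansatz to synapses that are active while the presynaptic potential exceeds a threshold $V_{th}$~\cite{rp16}, and then applied it to two identical populations~\cite{rp17}. They computed stability and bifurcation diagrams in the plane of the external and internal couplings $(J_{ex},J_{in})$, and found splay states, antiphase oscillations, chimera-like states and chaos. The diagrams are numerical and refer to one choice of the other parameters. The examples worked out in Ref.~\cite{rp17} all have $J_{in}>|J_{ex}|$.

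Related models have been explored in a similar way. For excitatory leaky integrate-and-fire neurons, Olmi, Politi and Torcini~\cite{olmi} observed broken symmetry when the internal coupling is the stronger one, and full synchrony otherwise. J\"uttner, Henriksen and Martens~\cite{juttner} continued asymmetric fixed points and cycles of theta neurons with smooth pulses. Ferrara \emph{et al.}~\cite{ferrara} found antiphase and other asymmetric regimes in coupled QIF populations with and without adaptation. Clusella, Pietras and Montbri\'o~\cite{clusella} reduced weakly coupled QIF populations to a Kuramoto model, in which chimeras require the internal chemical coupling to dominate. None of these works determines all the couplings that are compatible with broken symmetry.

In this paper we determine them for the macroscopic model of Ref.~\cite{rp17}. We fix $J_{in}$ and $J_{ex}\ne0$, and allow the center $\bar\eta$ and the width $\Delta$ of the distribution of excitabilities to vary. Our first result concerns the region without symmetric attractors, shown in blue in Fig.~1 of Ref.~\cite{rp17}. For each $V_{th}>0$, the couplings that this region can reach are exactly
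\[
J_{ex}\neq J_{in},\qquad J_{in}+|J_{ex}|>0 .
\]
Our second result is that stable non-symmetric states reach further. They exist, for suitable parameters, whenever $J_{ex}\neq J_{in}$. In the sector $0<J_{ex}<J_{in}$ our construction needs $V_{th}$ to lie in a particular interval. Elsewhere any $V_{th}\geq2\max(|J_{in}|,|J_{ex}|)$ will do.

The difference between the two sets is a wedge in which self-inhibition dominates. Rhythms in globally coupled inhibitory QIF networks are usually obtained from synaptic kinetics~\cite{devalle}, delays~\cite{pazo}, or pulses that extend beyond the spike~\cite{pietras}. The present model has none of these, and in the wedge its only fixed point never loses stability. Nevertheless it has a stable limit cycle for suitable $\bar\eta$ and $\Delta$. Oscillations that coexist with stable fixed points were seen numerically for a bimodal distribution of excitabilities~\cite{bimodal}, where the two groups of neurons are different.

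Our cycles are constructed at weak heterogeneity, where the populations fire in narrow volleys and the return map can be computed. When $J_{ex}>J_{in}$ the populations take turns in leading. This resembles the exchange of the lead between two clusters of oscillators described by Hansel, Mato and Meunier~\cite{hansel} and by Kori and Kuramoto~\cite{kori}.

Section~\ref{sec2} recalls the model and derives the limiting maps. The symmetric solutions are treated in Sec.~\ref{sec3} and the non-symmetric ones in Sec.~\ref{sec4}. Section~\ref{sec5} deals with instantaneous pulses, and Sec.~\ref{sec6} contains a discussion.

\section{\label{sec2}The Model}

The firing rates $r_k>0$ and mean potentials $v_k$ of the populations $k=0,1$ obey~\cite{rp17}
\[
\dot r_k=\Delta/\pi+2r_kv_k,\qquad
\dot v_k=\bar\eta+v_k^2-\pi^2r_k^2+I_k ,
\]
where $I_k=V_{th}(J_{in}S_k+J_{ex}S_{1-k})$ and $S_k$ is the fraction of neurons above the threshold. Here $\bar\eta$ is real, $\Delta>0$ and $V_{th}>0$. All our statements concern these equations. We abbreviate
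\[
h=V_{th},\quad g=hJ_{in},\quad c=hJ_{ex},\quad G_\pm=g\pm c,\quad \kappa=J_{in}-J_{ex}.
\]
With $a_k=\pi r_k$ and $z_k=v_k+ia_k$, the model reads
\begin{equation}
\dot z_k=z_k^2+\bar\eta+i\Delta+gS(z_k)+cS(z_{1-k}),\qquad
S(v+ia)=\frac12+\frac1\pi\arctan\frac{v-h}{a}. \label{model}
\end{equation}
As in Ref.~\cite{rp17}, a solution is \emph{symmetric} if it lies in the invariant subspace $z_0=z_1$. On this subspace
\begin{equation}
\dot z=z^2+\bar\eta+i\Delta+G_+S(z). \label{plane}
\end{equation}

Every trajectory enters a compact subset of the phase space. To see this, write $z_k=-\dot\psi/\psi$. Then $\ddot\psi=-(\bar\eta+i\Delta+I_k)\psi$ and $(a_k|\psi|^2)^{\textstyle\cdot}=\Delta|\psi|^2$, so $\psi$ never vanishes and the solution exists for all $t>0$. Since $I_k$ is bounded, the $L^2$ norm of $\psi$ on a unit interval controls its $C^1$ norm there. For $t\geq1$ we obtain
\begin{equation}
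a_k(t)\geq\frac{\Delta}{|\psi(t)|^2}\int_{t-1}^t|\psi|^2\,dt'\geq \mathrm{const}\,\bigl(1+|z_k(t)|^2\bigr), \label{compact}
\end{equation}
with a positive constant.

\subsection{Limit of narrow volleys}

We keep $J_{in}$, $J_{ex}$, $h$ and a number $\delta>0$ fixed, and set
\begin{equation}
\bar\eta=\nu^2,\qquad \Delta=\frac{2\delta}{\pi}\,\nu^4,\qquad \nu\to0^+ . \label{scaling}
\end{equation}
The motion will consist of long \emph{flights}, lasting about $\pi/\nu$, separated by \emph{encounters} of bounded duration, in which the volleys are fired. The following standard fact handles both stages.

\begin{lemma}\label{conv}
Consider $dY/ds=F_\nu(s,Y)$ on a bounded interval of $s$, near a compact family of solutions of $dY/ds=F_0(s,Y)$. Suppose that $F_\nu$ and $\partial_YF_\nu$ are uniformly bounded and continuous in $Y$. Suppose also that, for all but finitely many $s$, they converge to $F_0$ and $\partial_YF_0$ uniformly in $Y$. Then the transition maps converge in $C^1$. For convergence in $C^0$, the hypotheses on the derivatives can be replaced by a Lipschitz bound on $F_0$.
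\end{lemma}

This follows from Gronwall's inequality and dominated convergence, applied first to the equation and then to its variational equation.

During a flight we use real coordinates $p_k\in(0,\pi/\nu)$ and $e_k>0$ defined by
\begin{equation}
z_k=-\nu\cot[\nu(p_k+i\nu e_k)] . \label{flightcoord}
\end{equation}
For a free population, $p_k$ is the time since the last volley and $\nu e_k$ is the duration of the volley. We call $x=p_0-p_1$ the \emph{lead} of population 0, and $e_k$ the \emph{width} of population $k$. A flight runs between the sections
\[
\Sigma_+:\ \frac{p_0+p_1}2=M,\qquad \Sigma_-:\ \frac{p_0+p_1}2=\frac\pi\nu-M ,
\]
and an encounter runs from $\Sigma_-$ to $\Sigma_+$. Both sections have coordinates $(x,e_0,e_1)$ and are invariant under the exchange of the populations. These coordinates will stay in a bounded set, and $M$ is a large constant chosen after that set. The limiting maps do not depend on $M$.

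\begin{lemma}\label{flight}
As $\nu\to0$, the flight map $\Sigma_+\to\Sigma_-$ converges in $C^1$, on bounded sets, to
\begin{equation}
(x,e_0,e_1)\mapsto\bigl(x+\kappa(e_0-e_1),\ e_0+\delta,\ e_1+\delta\bigr). \label{flightmap}
\end{equation}
\end{lemma}

\begin{proof}
Substituting Eq.~\eqref{flightcoord} into Eq.~\eqref{model} gives
\[
\dot p_k+i\nu\dot e_k=1+\nu^{-2}(I_k+i\Delta)\sin^2(\tau_k+i\nu^2e_k),\qquad \tau_k=\nu p_k .
\]
We take $\tau=(\tau_0+\tau_1)/2\in[\nu M,\pi-\nu M]$ as the independent variable, so that $\tau_{0,1}=\tau\pm\nu x/2$. For large $M$ and small $\nu$ we have $|\sin\tau_k/\sin\tau-1|\leq1/2$ and $|\nu\cot\tau_k|\leq h/2$. With relative errors $O(\nu^2)$, uniformly in $\tau$,
\begin{equation}
v_k\simeq-\nu\cot\tau_k,\qquad a_k\simeq\frac{\nu^3e_k}{\sin^2\tau_k},\qquad
hS_k\simeq\frac{a_k}{\pi}\,\frac{h}{h+\nu\cot\tau_k}. \label{tails}
\end{equation}
The real part of $\sin^2(\tau_k+i\nu^2e_k)$ is $[1+O(\nu^2)]\sin^2\tau_k$, and its imaginary part is $O(\nu^2\sin\tau)$. Hence $\dot\tau=\nu[1+O(\nu)]$ and
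\begin{align*}
\frac{dx}{d\tau}&=\frac1\pi\sum_{l=0,1}
\frac{J_{0l}\sin^2\tau_0-J_{1l}\sin^2\tau_1}{\sin^2\tau_l}\,
\frac{h\,e_l}{h+\nu\cot\tau_l}+O(\nu),\\
\frac{de_k}{d\tau}&=\frac{2\delta}\pi\sin^2\tau_k+O\Bigl(\frac{\nu}{\sin\tau}\Bigr),
\end{align*}
where $J_{00}=J_{11}=J_{in}$ and $J_{01}=J_{10}=J_{ex}$. The right-hand sides are bounded. For each $\tau\in(0,\pi)$ they tend to $\kappa(e_0-e_1)/\pi$ and $(2\delta/\pi)\sin^2\tau$.

The exact right-hand sides are analytic in $(x,e_0,e_1)$, and the same estimates hold in a fixed complex neighborhood of our bounded set. By Cauchy's estimates their derivatives are also bounded and convergent. We extend the equations by zero to $[0,\pi]$ and apply Lemma~\ref{conv}.
\end{proof}

On either section, Eq.~\eqref{flightcoord} shows that $v_k$ and $a_k/\nu$ have limits $V_k$ and $b_k$, in the $C^1$ sense, and that
\begin{equation}
x=1/V_1-1/V_0,\qquad e_k=b_k/V_k^2 . \label{match}
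\end{equation}
In the encounter, $V_0$ and $V_1$ behave as two single neurons that emit rectangular pulses:
\begin{equation}
\dot V_k=V_k^2+gH(V_k-h)+cH(V_{1-k}-h),\qquad \dot b_k=2V_kb_k . \label{two}
\end{equation}
Here $H$ is the Heaviside function, and $V_k$ is reset from $+\infty$ to $-\infty$ at a spike. The quantity $b_k$ is continuous when the input switches at finite $V_k$. The ratio $b_k/\dot V_k$ is constant while the input is constant, and we continue it unchanged through the spike.

\begin{lemma}\label{enc}
Let $h^2+g>0$. Take a compact set of data on $\Sigma_-$, with $e_k>0$, for which Eqs.~\eqref{two} reach $\Sigma_+$ after finitely many pulses that occupy disjoint closed time intervals. On this set the encounter map converges in $C^1$ to the map defined by Eqs.~\eqref{match} and \eqref{two}.

For Eq.~\eqref{plane} with any $G_+>0$, the encounter map converges to
\[
e\mapsto e/\mu,\qquad \mu=1+G_+/h^2 .
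\]
This convergence is uniform on bounded subsets of $e>0$, and $C^1$ on compact subsets.
\end{lemma}

\begin{proof}
Put $z_k=h+\tan\Theta_k$ and $\Theta_k=\phi_k+i\nu y_k$. Then
\begin{gather}
\dot\Theta_k=f(\Theta_k,I_k)\equiv(h\cos\Theta_k+\sin\Theta_k)^2+(\bar\eta+i\Delta+I_k)\cos^2\Theta_k, \label{theta}\\
S_k=\frac12+\frac1\pi\arctan\frac{\sin2\phi_k}{\sinh2\nu y_k}. \label{Stheta}
\end{gather}
The velocities $\dot\phi_k$ and $\dot y_k$ are smooth functions of $(\phi_k,y_k,I_k,\nu)$ up to $\nu=0$, where they become $f$ and $y_k\partial_\phi f$. With $V=h+\tan\phi$ and $b=y/\cos^2\phi$, the limit is Eq.~\eqref{two}. The rule at the spike follows because $b/\dot V=y/f$, and $f=1$ at $\phi=\pi/2$ for any input.

Away from the points $\sin2\phi_k=0$, the function $S_k$ converges to $0$ or $1$ together with its derivatives. Near such a point the other population has $S_{1-k}=O(\nu)$ in $C^1$. There $\dot\phi_k$ is bounded below, since it is close to $h^2+gS_k$ at the threshold and to $1$ at the spike. We may therefore use $\phi_k$ as the independent variable, and no derivative with respect to it is needed. By Eq.~\eqref{Stheta}, $y_k\,\partial S_k/\partial y_k$ is bounded and tends to zero wherever $\sin2\phi_k\ne0$. Lemma~\ref{conv} thus applies on each of finitely many pieces of the trajectory.

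The same argument works for Eq.~\eqref{plane}, and its $C^0$ part needs no lower bound on $y$. At the threshold $\dot V$ jumps from $h^2$ to $h^2+G_+$, so $b/\dot V$ is divided by $\mu$.
\end{proof}

\section{\label{sec3}Symmetric solutions and their stability}

We say that the model has \emph{no symmetric attractor} if the initial conditions for which $z_0-z_1\to0$ form a set of Lebesgue measure zero.

\begin{theorem}\label{th1}
Fix $V_{th}>0$, $J_{in}$ and $J_{ex}\neq0$. There exist $\bar\eta$ and $\Delta>0$ for which the model~\eqref{model} has no symmetric attractor if and only if $J_{ex}\neq J_{in}$ and $J_{in}+|J_{ex}|>0$.
\end{theorem}

The proof occupies this section. If $J_{ex}=J_{in}$, the two inputs coincide, and $\rho=|z_0-z_1|^2/(a_0a_1)$ satisfies
\begin{equation}
\dot\rho=-\Delta\,(1/a_0+1/a_1)\,\rho . \label{diag}
\end{equation}
This is the familiar contraction of hyperbolic distance by a dissipative Riccati equation. Together with Eq.~\eqref{compact}, it shows that every trajectory approaches the symmetric subspace.

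For the existence part we use two standard facts. The limit set of a precompact trajectory is connected, and the flow restricted to it is chain recurrent~\cite{conley}. The points attracted to a linearly unstable fixed point or cycle have measure zero, by the center-stable manifold theorem~\cite{shub}. It is therefore enough to arrange that the chain recurrent set of Eq.~\eqref{plane} consists of finitely many fixed points and cycles, each linearly unstable in the full system.

\subsection{\label{sec3a}Fixed points}

A stationary population with total input $\xi=\bar\eta+I$ sits at the root of $z^2=-\xi-i\Delta$ in the upper half-plane, where $v=-\Delta/(2a)<0$. Its output $\Phi(\xi)=S(z)$ is increasing:
\begin{equation}
\Phi'(\xi)=\frac{a(h-2v)}{2\pi|z|^2|h-z|^2}>0 . \label{slope}
\end{equation}
Linearizing Eq.~\eqref{model} at a fixed point gives the characteristic equation
\begin{gather}
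(Q_0-gN_0)(Q_1-gN_1)=c^2N_0N_1, \label{char}\\
Q_k=(\lambda-2v_k)^2+4a_k^2,\qquad N_k=\frac{a_k(\lambda+2h-4v_k)}{\pi|h-z_k|^2}. \nonumber
\end{gather}
At a symmetric fixed point it splits into the longitudinal factor $Q-G_+N$ and the transverse factor $Q-G_-N$. Their values at $\lambda=0$ are $4|z|^2(1-G_\pm\Phi')$.

Let $G_+\leq0$. The equation $\xi=\bar\eta+G_+\Phi(\xi)$ then has exactly one solution. It is longitudinally stable, because the quadratic $Q-G_+N$ has positive coefficients. The vector field~\eqref{plane}, multiplied by $a^{-2}$, has divergence $a^{-2}(G_+\partial_vS-2\Delta/a)<0$. So there are no symmetric cycles, and the fixed point attracts the whole symmetric subspace.

If also $G_-\leq0$, that is, if $J_{in}+|J_{ex}|\leq0$, this fixed point is stable in the full system for all $\bar\eta$, $\Delta$ and $h$. This completes the ``only if'' part of Theorem~\ref{th1}.

If $G_+\leq0<G_-$, choose $\bar\eta=-G_+\Phi(0)$, so that $\xi=0$ and $a=-v=\sqrt{\Delta/2}$. By Eq.~\eqref{slope}, $\Phi'(0)\to\infty$ as $\Delta\to0$. For small $\Delta$ the transverse factor has a positive root, and there is no symmetric attractor.

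We note for later use that every fixed point satisfies $\xi_0-\xi_1=G_-[\Phi(\xi_0)-\Phi(\xi_1)]$. Hence all fixed points are symmetric when $J_{ex}\geq J_{in}$.

\subsection{Limit cycles}

It remains to treat $G_+>0$, for which we use the scaling~\eqref{scaling}. The first step is to find all symmetric cycles.

\begin{lemma}\label{unique}
Let $G_+>0$ and fix $\delta$. For small $\nu$, Eq.~\eqref{plane} has exactly one fixed point, which is a source, and exactly one cycle, which is stable and attracts all other points. The width of the cycle on $\Sigma_-$ tends to $e_*=\delta\mu/(\mu-1)$.
\end{lemma}

\begin{proof}
A fixed point has $v=-\Delta/(2a)$ and satisfies
\[
1=\frac{\nu^2}{a^2}+\frac{\Delta^2}{4a^4}+\frac{G_+}{\pi(ha+\Delta/2)}\,\frac{\arctan q}{q},\qquad q=\frac{a^2}{ha+\Delta/2}.
\]
The right-hand side decreases from $\infty$ to $0$ as $a$ grows. So the fixed point is unique, also for $\nu=0$. At $\nu=0$ we have $v=0$, $G_+S=a^2$ and $a\,\partial_aS<S$. The trace $G_+\partial_vS$ and the determinant $2a(2a-G_+\partial_aS)$ of the linearization are then positive. Thus for small $\nu$ the fixed point is a source, and a neighborhood of it, independent of $\nu$, meets no cycle.

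Define
\[
E=\frac{|z|^2+\nu^2}{a}+G_+\int_a^\infty\frac{S(ib)}{b^2}\,db,\qquad
P=\frac{2G_+v}{a}\,[S(z)-S(ia)] .
\]
Since $S$ increases with $v$, we have $P\geq0$, with equality only at $v=0$. Uniformly in $\nu$, the function $E$ has a positive lower bound, and its sublevel sets lie in compact subsets of the upper half-plane. Differentiation gives
\[
\dot E=P-\Delta\,\frac{v^2+\nu^2+G_+S(ia)-a^2}{a^2}.
\]
We use $(v^2+\nu^2)/a\leq E$, $S(ia)\leq a/(\pi h)$ and $1/a\leq E/\nu^2$. For $U=1/E$ they yield $\dot U\leq-PU^2+K\nu^2$, with $K$ independent of $\nu$. On a cycle, let $U$ attain its maximum $m$ at $t=0$. Then
\begin{equation}
[m-U(t)]+\int_t^0PU^2\,dt'\leq2\pi K\nu\qquad\text{for }-2\pi/\nu\leq t\leq0, \label{window}
\end{equation}
and both terms on the left are nonnegative.

We claim that $m=O(\nu)$ for all cycles. Otherwise $m/\nu\to\infty$ along a sequence of cycles with $\nu\to0$, and $U=m[1+o(1)]$ throughout the window~\eqref{window}. After passing to a subsequence there are two cases.

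Suppose that $m$ stays away from zero. The pieces $-1\leq t\leq0$ then accumulate on a solution of the $\nu=0$ equation with $P\equiv0$. This solution has $v\equiv0$ and is the source, which the cycles cannot approach.

Suppose that $m\to0$. Then $a/(1+|z|^2)\to0$, and hence $\mathrm{Im}\,\Theta\to0$, throughout the window. By Eq.~\eqref{theta}, $\dot\phi$ has a positive lower bound outside a small square $|v|,a\leq\mathrm{const}$ at $z=0$. Inside the square $G_+S\geq a^2$, so $\dot v\geq v^2+\nu^2$ and the passage takes at most $\pi/\nu$. The window therefore contains a complete crossing of the strip $h\leq v\leq2h$ with $a\to0$. This crossing takes a time of order one, and during it both $E$ and $P$ are of order $1/a$. It contributes at least a constant times $m$ to the integral in Eq.~\eqref{window}. This contradicts $m/\nu\to\infty$ and proves the claim.

Every cycle thus rotates as in the second case and crosses $\Sigma_-$ with $e=O(1)$. By Lemmas~\ref{flight} and~\ref{enc}, the return map converges to $e\mapsto e/\mu+\delta$, uniformly on bounded sets and in $C^1$ near $e_*$. So there is exactly one cycle, and it is stable. The Poincar\'e--Bendixson theorem gives the rest.
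\end{proof}

Next we compute the transverse multipliers of this cycle. Lemma~\ref{enc} does not give them, because the two populations cross the threshold simultaneously. Let a hat denote an infinitesimal difference between populations 0 and 1. Along the cycle, Eq.~\eqref{theta} gives
\begin{equation}
\frac{d}{dt}(\hat\phi+i\nu\hat y)=\partial_\Theta f\,(\hat\phi+i\nu\hat y)
+G_-\cos^2\Theta\,\bigl(\hat\phi\,\partial_\phi S+\hat y\,\partial_yS\bigr). \label{var}
\end{equation}
Put $\epsilon=|\sin2\phi|+\nu$. By Eq.~\eqref{Stheta}, $\partial_yS$ and $\epsilon\,\partial_\phi S$ are bounded and tend to zero wherever $\sin2\phi\neq0$. Moreover $\nu^{-1}\mathrm{Im}\cos^2\Theta=O(\epsilon)$ everywhere, and $\mathrm{Re}\cos^2\Theta=O(\epsilon)$ near the spike. The last term of Eq.~\eqref{var} therefore matters only in the equation for $\hat\phi$, and only near the threshold.

There $\mathrm{Re}\cos^2\Theta=1+O(\epsilon)$ and $\dot\phi=h^2+G_+S+O(\epsilon)$. Up to terms with bounded, pointwise convergent coefficients,
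\[
\frac{d\hat\phi}{d\phi}=\frac{G_-}{h^2+G_+S}\,\frac{dS}{d\phi}\,\hat\phi .
\]
This term disappears if we replace $\hat\phi$ by $(h^2+G_+S)^{-G_-/G_+}\hat\phi$, and Lemma~\ref{conv} then applies. In the limit, $\hat\phi$ is multiplied by $\mu^{G_-/G_+}$ at the threshold, while $\hat y$ is continuous. Everywhere else the two populations evolve as if they had a common input.

Under a common constant input, the quantities
\[
x=\frac{\hat V}{\dot V}=\frac{\hat\phi}{f},\qquad
\frac{\hat e}{e}=\frac{\hat b}{b}-2Vx=\frac{\hat y}{y}-x\,\partial_\phi f
\]
are conserved, where $e=b/\dot V$. They are continuous at the spike, where $f$ and $\partial_\phi f$ do not depend on the input. At the threshold $V=h$, the ratio $\hat b/b$ is continuous and $\dot V$ is multiplied by $\mu$. Hence the encounter acts as
\[
x\mapsto\alpha x,\qquad \frac{\hat e}e\mapsto\frac{\hat e}e+2h(1-\alpha)x,\qquad
\alpha=\mu^{G_-/G_+-1}=\mu^{-2c/G_+},
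\]
while $e$ goes from $e_*$ to $e_*/\mu$. The flight acts as $(x,\hat e)\mapsto(x+\kappa\hat e,\hat e)$. The transverse monodromy matrix thus converges to
\begin{equation}
\begin{pmatrix}\alpha+\kappa\gamma&\kappa/\mu\\ \gamma&1/\mu\end{pmatrix},\qquad
\gamma=\frac{2h(1-\alpha)}{\mu-1}\,\delta . \label{mono}
\end{equation}

If $J_{ex}\neq0$ and $J_{ex}\ne J_{in}$, then $\alpha\neq1$ and $\kappa\neq0$. Choose $\delta$ so large that the trace exceeds $2$ in modulus, and then take $\nu$ small. The cycle has a multiplier outside the unit circle. By Lemma~\ref{unique}, the only other chain recurrent orbit of Eq.~\eqref{plane} is a source. This completes the proof of Theorem~\ref{th1}.

\section{\label{sec4}Non-symmetric solutions}

We measure the asymmetry of a fixed point or a cycle by
\[
A=\frac{\langle|r_0-r_1|\rangle}{\langle r_0+r_1\rangle},
\]
where the brackets denote time averages. It vanishes on symmetric solutions and is always less than $1$. Values near $1$ mean that the two firing rates hardly overlap.

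\begin{theorem}\label{th2}
Let $J_{ex}\neq0$ and $J_{ex}\neq J_{in}$. There is a nonempty open interval of thresholds with the following property. For every $V_{th}$ in it and every $\varepsilon>0$, there exist $\bar\eta>0$ and $\Delta>0$ for which the model~\eqref{model} has an exponentially stable fixed point or cycle with $A>1-\varepsilon$.

Unless $0<J_{ex}<J_{in}$, the interval contains all $V_{th}\geq2\max(|J_{in}|,|J_{ex}|)$. If $J_{ex}>J_{in}$, the solution is an antiphase cycle: $z_0(t+T/2)=z_1(t)$, where $T$ is its period.
\end{theorem}

By Eq.~\eqref{diag}, the condition $J_{ex}\neq J_{in}$ is also necessary for a non-symmetric fixed point or cycle.

The construction uses encounters with a large lead $x>0$. When the leader reaches the threshold, Eq.~\eqref{match} gives
\[
V_0=h,\qquad V_1=w\equiv\frac1{x+1/h},\qquad b_0=h^2e_0,\qquad b_1=w^2e_1 .
\]
Call $h$ \emph{admissible} if $h^2+g>0$ and the solution of Eqs.~\eqref{two} starting from $(V_0,V_1)=(h,0)$ arrives, after finitely many disjoint pulses, at a state with both potentials finite and negative. All switchings are transversal, so the same is true for small $w$. At a fixed later time the potentials depend smoothly on $w$, and each $b_k$ has been multiplied by a smooth positive function of $w$. The limiting encounter map is therefore
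\begin{equation}
(x,e_0,e_1)\mapsto\bigl(X(w),\ C(w)e_0,\ w^2D(w)e_1\bigr), \label{encmap}
\end{equation}
with $X$, $C$, $D$ smooth near $w=0$ and $C_0\equiv C(0)>0$. Thus an encounter reduces a large lead to a bounded one and almost erases the width of the follower.

\begin{lemma}\label{cycle}
Let $h$ be admissible. Suppose that either $\kappa<0$, or $\kappa>0$ and $C_0<1$. If $\delta$ is large enough and then $\nu$ is small enough, the model has an exponentially stable cycle with $A=1-O(\nu)$. For $\kappa<0$ it is an antiphase cycle.
\end{lemma}

\begin{proof}
By Lemmas~\ref{flight} and~\ref{enc}, the return map of $\Sigma_-$ converges in $C^1$, as $\nu\to0$, to the map~\eqref{encmap} followed by the map~\eqref{flightmap}. Write $(x,e_0,e_1)=\delta(\tilde x,\tilde e_0,\tilde e_1)$ and let $\delta\to\infty$. On compact subsets of the positive octant, $w\to0$ in $C^1$, and the limiting return map converges in $C^1$ to
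\[
R(\tilde x,\tilde e_0,\tilde e_1)=(\kappa C_0\tilde e_0,\ C_0\tilde e_0+1,\ 1).
\]

If $\kappa>0$ and $C_0<1$, then $R$ has a fixed point in the positive octant, with $\tilde e_0=1/(1-C_0)$. Its eigenvalues are $C_0$, $0$, $0$.

If $\kappa<0$, the lead changes sign. We compose $R$ with the exchange of the populations, $\Pi(\tilde x,\tilde e_0,\tilde e_1)=(-\tilde x,\tilde e_1,\tilde e_0)$, and obtain
\[
\Pi R(\tilde x,\tilde e_0,\tilde e_1)=(|\kappa|C_0\tilde e_0,\ 1,\ C_0\tilde e_0+1).
\]
This map has the fixed point $(|\kappa|C_0,1,C_0+1)$. All its eigenvalues vanish, whatever the value of $C_0$.

A fixed point with all eigenvalues inside the unit circle survives $C^1$-small perturbations. We fix a large $\delta$ first and then take $\nu$ small, which gives such a fixed point for the true map. In the second case $\Pi$ commutes with the flow. The orbit then closes after two returns, it is an antiphase cycle, and its multipliers are the squares of the eigenvalues of that fixed point.

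Finally, Eq.~\eqref{tails} gives $\int a_k\,dt=O(\nu)$ over a flight. In an encounter,
\[
a_k=\frac{\sinh2\nu y_k}{2(\cos^2\phi_k+\sinh^2\nu y_k)} .
\]
This is $O(\nu)$ outside a fixed neighborhood of the spike of population $k$, and its integral across that spike has a positive lower bound. The spikes of the two populations are separated in time. Over a period we thus have $\int\min(r_0,r_1)\,dt=O(\nu)$, while $\int(r_0+r_1)\,dt$ stays away from zero. Hence $A=1-O(\nu)$.
\end{proof}

To finish the proof of Theorem~\ref{th2}, we treat the two signs of $J_{ex}$ separately. In both cases an isolated pulse lasts
\[
T_p=\int_h^\infty\frac{dV}{V^2+g}.
\]

\subsection{Inhibitory coupling}

Let $J_{ex}<0$ and $h>\max(0,-J_{in})$. The pulse of the leader moves the follower from $0$ to $-\sqrt{|c|}\tanh(\sqrt{|c|}\,T_p)<0$, and the leader is then reset. So $h$ is admissible. The ratio $b_0/\dot V_0$ changes only at the threshold, which gives
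\[
C_0=\frac{h^2}{h^2+g}.
\]

For $J_{in}<J_{ex}<0$, Lemma~\ref{cycle} yields an antiphase cycle in which the populations fire alternate volleys. For $J_{ex}<0<J_{in}$ we have $\kappa>0$ and $C_0<1$. The same population then fires every volley, while the rate of the other stays $O(\nu)$. This is a chimera-like state of the quenched type observed in Ref.~\cite{rp17}.

In the remaining case, $J_{ex}<J_{in}\leq0$, we construct a splay state, that is, a non-symmetric fixed point. Take a small $a_*>0$ and set
\[
\bar\eta=a_*^2-gS(ia_*),\qquad u^2=(g-c)S(ia_*)-a_*^2 .
\]
Since $S(ia_*)\sim a_*/(\pi h)$ and $g>c$, we can arrange $0<u<h$. For $v<h$ the function $S=\pi^{-1}\arctan[a/(h-v)]$ is smooth across $a=0$. At $\Delta=0$, the point $(z_0,z_1)=(ia_*,-u)$ is a fixed point with $N_1=0$. By Eq.~\eqref{char}, its eigenvalues are $-2u$ (twice) and the roots of $Q_0-gN_0$. None vanishes, so the fixed point continues to small $\Delta>0$, with $a_1=\Delta/(2u)+O(\Delta^2)$. In particular $A\to1$ as $\Delta\to0$.

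If $g<0$, then $Q_0-gN_0$ has positive coefficients and the fixed point is stable. If $g=0$, the eigenvalue near $2ia_*$ satisfies
\[
\mathrm{Re}\,\lambda=-\frac{\Delta}{a_*}+\frac{c^2}{4a_*}\,\mathrm{Im}\,\frac{N_0N_1}{Q_1}\bigg|_{\lambda=2ia_*}+O(\Delta^2).
\]
As $\Delta\to0$, the argument of $N_0N_1/Q_1$ tends to
\[
\arctan\frac{a_*}h+\arctan\frac{a_*}{h+2u}-2\arctan\frac{a_*}u ,
\]
which lies in $(-\pi,0)$ because $u<h$. Both leading terms are negative, so the fixed point is stable in this case too.

\subsection{Excitatory coupling}

Let $J_{ex}>0$ and $h^2+g>0$. We claim that $h$ is admissible if
\begin{equation}
T_p<\int_0^h\frac{dV}{V^2+c}. \label{sep}
\end{equation}
Under this condition the pulse of the leader brings the follower to $W=\sqrt c\tan(\sqrt c\,T_p)<h$. The follower reaches the threshold after a further time $1/W-1/h$. By then the leader has recovered to
\[
V_-=-(1/W-1/h)^{-1}<-W .
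\]
The equation $\dot V=V^2+c$ is invariant under $(t,V)\mapsto(-t,-V)$, so a pulse of length $T_p$ carries $-W$ to $0$. The pulse of the follower therefore carries $V_-$ to some $V_+<0$, which proves the claim. Following $b_0/\dot V_0$ through the switchings, we find
\begin{equation}
C_0=\frac{h^2}{h^2+g}\;\frac{1+c/V_+^2}{1+c/V_-^2}. \label{C0}
\end{equation}

Suppose first that $J_{ex}>J_{in}$ and $h\geq2\max(|J_{in}|,J_{ex})$. Then $|g|\leq h^2/2$ and $c\leq h^2/2$, so
\[
hT_p\leq\sqrt2\,\ln(1+\sqrt2)<1.25,\qquad
h\int_0^h\frac{dV}{V^2+c}\geq\sqrt2\,\arctan\sqrt2>1.35 .
\]
Condition~\eqref{sep} holds, and Lemma~\ref{cycle} gives an antiphase cycle. Both populations fire in each encounter, and their order alternates.

Suppose finally that $0<J_{ex}<J_{in}$. By the same estimate, condition~\eqref{sep} holds for large $h$. It fails for small $h$, because $T_p\to\infty$ while the right-hand side is at most $1/J_{ex}$. Let $h_*$ be the largest threshold at which the two sides are equal. Every $h>h_*$ is admissible. As $h$ decreases to $h_*$,
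\[
W\to h_*,\qquad V_-\to-\infty,\qquad V_+\to-\sqrt c\cot(\sqrt c\,T_p)=-c/h_* ,
\]
where $c$, $g$ and $T_p$ are now evaluated at $h_*$. By Eq.~\eqref{C0},
\[
C_0\to\frac{h_*^2}{c}\;\frac{h_*^2+c}{h_*^2+g}.
\]
The second factor is less than $1$ because $g>c$. For the same reason,
\[
\int_0^{h_*}\frac{dV}{V^2+c}=T_p<\int_{h_*}^\infty\frac{dV}{V^2+c},
\]
which means that $h_*^2<c$. Hence $C_0<1$ on an interval of thresholds just above $h_*$, and Lemma~\ref{cycle} applies. The same population always leads, and on $\Sigma_-$ the widths have a ratio close to $1/(1-C_0)$. The proof of Theorem~\ref{th2} is complete.

\section{\label{sec5}Instantaneous coupling}

In the limit $V_{th}\to\infty$ the input becomes $I_k=J_{in}r_k+J_{ex}r_{1-k}$, as in Ref.~\cite{mpr}. The purely inhibitory cycle exists in this model as well.

\begin{theorem}\label{th3}
Let $J_{in}<J_{ex}<0$, and let the pulses be instantaneous. For all $\bar\eta$ and $\Delta>0$ there is exactly one fixed point, and it is exponentially stable. For the parameters~\eqref{scaling}, with $\delta$ large enough and then $\nu$ small enough, there is also an exponentially stable antiphase cycle.
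\end{theorem}

\begin{proof}
The fixed point analysis of Sec.~\ref{sec3a} applies with $S$, $g$, $c$, $N$ replaced by $a/\pi$, $J_{in}$, $J_{ex}$, $2a/\pi$. Now $\Phi'=a/(2\pi|z|^2)>0$ and $G_\pm<0$, which gives the first statement. Lemma~\ref{flight} also holds, with the factor $h/(h+\nu\cot\tau_k)$ removed from its proof.

In the encounter the only singular event is the spike of the leader. Near it we write $-1/z_0=\sigma+i\nu y$ and $\vartheta=\arg z_0$, so that $a_0=\nu y/(\sigma^2+\nu^2y^2)$. Then
\begin{gather*}
\dot\sigma+i\nu\dot y=1+(\bar\eta+i\Delta+I_0)(\sigma+i\nu y)^2,\\
\dot\vartheta=a_0-\nu y(\bar\eta+I_0)-\Delta\sigma .
\end{gather*}
Since $\dot\sigma=1+O(\nu)$, we can take $\sigma$ as the independent variable. As unknowns we take $y$, $a_1/\nu$ and $v_1-J_{ex}\vartheta/\pi$. The last choice cancels the large term $J_{ex}a_0/\pi$ in $\dot v_1$.

The rate $a_0$ now occurs only through $\sigma a_0$ and $\nu a_0$. These two quantities, their $y$ derivatives, and $\partial_y\vartheta$ are bounded and tend to zero for $\sigma\ne0$. Also $\vartheta\to\pi H(\sigma)$. By Lemma~\ref{conv}, the encounter map converges in $C^1$. In the limit the leader keeps its width, and $V_1$ jumps by $J_{ex}$ with $b_1$ continuous. This is the map~\eqref{encmap} with
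\[
w=1/x,\qquad X=(w+J_{ex})^{-1},\qquad C=1,\qquad D=(w+J_{ex})^{-2}.
\]
The fixed point argument of Lemma~\ref{cycle} for $\kappa<0$ now applies without change.
\end{proof}

\section{\label{sec6}Discussion}

We have determined how far the diagrams of Ref.~\cite{rp17} extend when the other parameters are released. For $J_{ex}\neq0$ the coupling plane splits into three parts. On the diagonal $J_{ex}=J_{in}$, symmetry is always restored. Off the diagonal, with $J_{in}+|J_{ex}|>0$, it can be broken for almost every initial condition. In the remaining wedge $J_{in}<J_{ex}\leq-J_{in}$, the fixed point is always unique, symmetric and stable, yet it can coexist with a stable antiphase cycle. No fixed point ever bifurcates in the wedge, so continuation of fixed points within it cannot reveal this cycle.

The mechanism is expressed by the maps~\eqref{flightmap} and~\eqref{encmap}. A volley resets both populations and synchronizes the one that lags. In the following flight the less synchronized population emits more stray spikes. These shift its timing, relative to the other population, by an amount proportional to $J_{in}-J_{ex}$. If this difference is positive the leader stays ahead, and if it is negative the roles are exchanged. Any nonzero difference suffices, because $\delta$ can be taken large.

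The effect is absent from the phenomenological model $\dot\xi_k=-\xi_k+\bar\eta+g\Phi(\xi_k)+c\Phi(\xi_{1-k})$, which has the same fixed points. That model has a Lyapunov function~\cite{hopfield}, so in the wedge all its trajectories converge to the symmetric state.

Our stable solutions persist under small changes of all five parameters. Multiplying $(z_k,J_{in},J_{ex},V_{th},t^{-1})$ by $\Lambda$ and $(\bar\eta,\Delta)$ by $\Lambda^2$ leaves the model unchanged, so they can be transferred to the normalization $\Delta=1$ at the same ratio $J_{ex}/J_{in}$. The cycles are constructed for $\Delta\ll\bar\eta$, however, and we have not estimated how small $\nu$ must be. Two further questions remain open. One is whether the sector $0<J_{ex}<J_{in}$ admits a stable non-symmetric fixed point or cycle at every threshold. The other is whether, for $J_{ex}>J_{in}$, the two populations can have different mean firing rates on an attractor.

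\end{document}
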